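\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\setenumerate{label=(\roman*)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\WF}{\mathrm{WF}_A}

\title{Generic identification of choice models with a latent special covariate from a small open set of covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

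\begin{document}
\maketitle

\begin{abstract}
I study multinomial choice when one product characteristic has a random slope that is shifted by a demographic variable. The slope and the random intercepts are independent, possibly after conditioning on a known number of latent types. Their distributions are otherwise unrestricted. Generically, the no-purchase probability on any open set of covariates with positive characteristics identifies the distribution of the slope. It also identifies the joint c.d.f.\ of the slope and the intercepts over the double cone generated by the observed characteristics, which in binary choice is the whole distribution. Neither normality nor covariates near zero are needed. A quantitative failure of analyticity, together with a standard deconvolution condition, is sufficient. Genericity cannot be removed: with bounded covariates and characteristics bounded away from zero, unidentified structures are dense.
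\end{abstract}

\section{Introduction}
This paper asks what a small amount of variation in covariates reveals about a random coefficients choice model when no distribution is specified. I work with the model of Kashaev (2022). One product characteristic (e.g., price) has a random slope, the slope is shifted by a demographic variable (e.g., income), and every good has a random intercept. Kashaev observed that an unbounded random slope can do the job of a special covariate with full support, and he proved identification in two cases. In one, the slope is known to be normal. In the other, zero is interior to the support of the characteristics, and smoothness, moment, and completeness conditions hold. The first case is parametric, and the support condition of the second fails in his own application. This leaves open the case of unknown distributions with covariates that are bounded and away from zero.

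I show that the model is generically identified in this case. The covariates only need to vary in some open set, however small, that contains a point with positive characteristics. For a generic true structure, the no-purchase probability on this set reveals as much as it would if the slope were observed and the demographic variable had full support. Genericity restricts only the truth. Competing structures may have atoms, heavy tails, or any other features. Independence between the slope and the intercepts can also be weakened to independence given a known number of latent types.

The result has two parts. Theorem~\ref{th:id} proves identification under a standard deconvolution condition and a condition that I call roughness, which requires local characteristic functions to decay more slowly than any exponential. Rough distributions can have positive and infinitely differentiable densities. Theorem~\ref{th:gen} proves genericity. Under independence, for instance, one can start from \emph{any} distributions and mix each with a fixed smooth one, and the resulting structure is identified for almost every mixing weight. Identified structures are also residual in the sense of Baire. A qualification of this kind is unavoidable because, away from zero, unidentified structures are dense (Proposition~\ref{pr:non}).

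Nonparametric identification of all random coefficients is usually obtained from covariates with large support (e.g., Ichimura and Thompson, 1998; Berry and Haile, 2009; Gautier and Kitamura, 2013; see also Lewbel, 2000). With bounded covariates, Fox et al.\ (2012) take the distribution of the intercepts as known. Allen and Rehbeck (2020) leave it unknown and recover moments of the slopes from derivatives at zero. Gaillac and Gautier (2021) trade support for quasi-analyticity restrictions on the class of distributions. These approaches extrapolate from regularity of the model. Here extrapolation rests on irregularity. Local data reveal some singularities of the latent distribution, and independence determines the remaining ones that matter. The \emph{difference} between two observationally equivalent demand functions then has a unique continuation property, although neither function needs to be analytic. I am not aware of an earlier result that identifies unrestricted distributions of both the slope and the intercept from bounded covariates away from zero.

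Mathematically, the data are a Radon transform on a small open set of lines. Such data do not determine a general function (Natterer, 1986; H\"agg, 2026). The use of analytic wave front sets together with Holmgren's theorem in tomography is due to Boman and Quinto (1987); see Mazzucchelli, Salo, and Tzou (2023) for a general treatment. Lemmas~\ref{le:vis} and~\ref{le:cont} adapt that method to measures with unbounded support. Recovering a low-rank kernel from its vanishing minors is also a known idea (e.g., Descary and Panaretos, 2019), and Vandermeulen (2026) studies the recovery of low-rank measures from one-dimensional projections. The new step is Lemma~\ref{le:comp}, which carries out low-rank completion on singularities. Once demand has been extrapolated, I finish with familiar arguments in the spirit of Kotlarski (1967) and Masten (2018).

Analytic distributions, such as the normal and the logistic, are not rough. For an analytic slope distribution I prove identification only against competitors whose slope distribution is also analytic (Proposition~\ref{pr:an}). I do not settle whether the normal-logit structure is identified against all competitors.

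Section~\ref{sec:model} sets up the model. Section~\ref{sec:id} contains the identification results. Section~\ref{sec:est} shows that, under the same conditions, least squares consistently estimates the distribution of the slope. Section~\ref{sec:con} concludes. Proofs are collected in Appendix~\ref{app}.

\section{Multinomial Choice}\label{sec:model}
An agent chooses among $J$ goods and an outside option $y=0$ that gives zero utility. Good $y\in\{1,\dots,J\}$ gives utility
\[
z_y(\beta d+\be)+\beps_y,\qquad \beta\in\{-1,1\}.
\]
The covariates are $x=(d,z)\in\R\times\R^J$. The taste shock $\be$ and the intercepts $\beps=(\beps_y)_{y=1}^J$ are latent and independent of the covariates.\footnote{Random objects are in bold, $F$ denotes a c.d.f., and inequalities between vectors are componentwise. Other covariates $w$ are held fixed until Corollary~\ref{co:w}.} Ties are resolved in favor of the outside option, which is therefore chosen with probability
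\[
p_0(d,z)=\Pr\big(z(\beta d+\be)+\beps\le 0\big).
\]
The restriction $|\beta|=1$ is a scale normalization. Kashaev (2022) writes the slope as $\beta_0+\beta_1d$ plus a standardized shock. If $\be$ has a finite nonzero variance, his parameters are $\beta_0=\mathbb{E}[\be]/\mathrm{sd}(\be)$ and $\beta_1=\beta/\mathrm{sd}(\be)$. The next two assumptions are maintained unless I say otherwise.

\begin{assumption}[Data]\label{as:data}
The function $p_0$ is known on an open set $X\subseteq\R^{1+J}$. This set contains a point $(d^*,z^*)$ with $z^*_y>0$ for $y=1,\dots,J$.
\end{assumption}

The set $X$ may be an arbitrarily small ball. Positivity holds, for instance, when $z$ measures prices relative to the cheapest alternative. A point with all $z_y^*<0$ works as well, after changing the signs of $z$, $\beta$, and $\be$. Thus, in binary choice, any nonempty open set suffices.

\begin{assumption}[Latent Types]\label{as:types}
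For a known integer $k\ge1$, the distribution of $(\be,\beps)$ is $P=\sum_{i=1}^k\pi_i\,\mu_i\otimes G_i$, where $\pi$ is a probability vector, and $\mu_i$ and $G_i$ are probability measures on $\R$ and $\R^J$.
\end{assumption}

With $k=1$ this is the independence assumption of Kashaev (2022). A larger $k$ allows the slope and the intercepts to be dependent. A \emph{structure} is a list $S=(\beta,\pi,(\mu_i,G_i)_{i=1}^k)$, with no further restrictions. Let $Z$ be the projection of $X$ on the $z$ coordinates, and define the double cone
\[
R=\{vz: v\in\R,\ z\in Z\}.
\]

\begin{definition}[Identification]\label{de:id}
A structure is \emph{identified} if every structure that generates the same $p_0$ on $X$ has the same $\beta$, the same $F_{\be}$, and the same $F_{\be,\beps}$ on $\R\times R$.
\end{definition}

If $J=1$, then $R=\R$ and the whole of $P$ is identified. In general, $R$ is the set over which the no-purchase probability would reveal the c.d.f.\ of the intercepts if the slope were an observed covariate with full support. At an identified structure, $p_0(d,z)$ is determined for all $d\in\R$ and $z\in R$.

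\section{Identification}\label{sec:id}
\subsection{Nonparametric Identification}
Let $\bet=\max_y\beps_y/z^*_y$, and let $\nu_i$ be the distribution of $\bet$ under $G_i$. For $t>0$,
\begin{equation}\label{eq:ray}
p_0(-\beta u,z^*/t)=\Pr(\be+t\bet\le u).
\end{equation}
Hence, the data contain a short piece of the c.d.f.\ of $\be+t\bet$ for each $t$ near $1$.

For a finite signed measure $m$ on $\R^\ell$, vectors $a,\sigma\in\R^\ell$, and $n>0$, define
\[
W_nm(a,\sigma)=\int\exp\Big(-\ii n\,\sigma\cdot(a'-a)-\tfrac n2|a'-a|^2\Big)\,m(da').
\]
This is the characteristic function of $m$ at frequency $-n\sigma$, localized around $a$. Let $\HH=\R\times(0,\infty)$.

\begin{definition}[Roughness]
A tuple $(m_1,\dots,m_k)$ of finite measures on $\R$ is \emph{rough on} an open set $O\subseteq\HH$ if, along the integers,
\[
\lim_{n\to\infty}\frac1n\log\sup_{A_1,\dots,A_k\in O}\Big|\det\big[W_nm_i(A_j)\big]_{i,j=1}^k\Big|=0.
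\]
It is \emph{rough} if it is rough on every nonempty open $O\subseteq\HH$.
\end{definition}

For $k=1$, roughness says that $\sup_O|W_nm|$ decays more slowly than any exponential. With $\limsup$ in place of $\lim$, it would say exactly that the c.d.f.\ is nowhere real analytic. No uniformity in $O$ is required, so the irregularity may fade arbitrarily fast in the tails. For an example, take any distribution whose support is bounded below (e.g., a point mass, a uniform, or a lognormal). Mix its translates over a countable dense set, using independent, absolutely continuous, summable positive weights, and normalize. By Lemma~\ref{le:rough}, the mixture is rough with probability one. For $k>1$, the determinant also requires the types to be irregular in different ways.

\begin{assumption}[Roughness]\label{as:rough}
All $\pi_i$ are positive, and both $(\mu_1,\dots,\mu_k)$ and $(\nu_1,\dots,\nu_k)$ are rough.
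\end{assumption}

\begin{assumption}[Deconvolution]\label{as:dec}
At least one of the following holds.
\begin{enumerate}
\item $k=1$, and neither the characteristic function of $\be$ nor that of $\bet$ vanishes identically on an open interval.
\item Each $\mu_i$ and each $\nu_i$ has an exponential moment (i.e., integrates $\exp(c|\cdot|)$ for some $c>0$).
\end{enumerate}
\end{assumption}

Conditions like Assumption~\ref{as:dec} are used even when $d$ has full support. Part (i) requires no moments.

\begin{theorem}\label{th:id}
Under Assumptions~\ref{as:data} and~\ref{as:types}, every structure that satisfies Assumptions~\ref{as:rough} and~\ref{as:dec} is identified.
\end{theorem}

Assumptions~\ref{as:rough} and~\ref{as:dec} are not imposed on competing structures, so the analyst does not need to know that they hold. They involve the intercepts only through the scalar $\bet$.

For intuition, let $k=1$ and suppose that $\be$ and $\bet$ have dense sets of atoms. Atoms at $a$ and $b$ make \eqref{eq:ray} jump along the line $u=a+tb$, and the size $K(a,b)$ of the jump is the product of the two masses. The analyst sees only the lines that cross the observed region. However,
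\[
K(a,b)K(a',b')=K(a,b')K(a',b),
\]
so three known jumps determine a fourth. Repeating this step determines all jumps. Two observationally equivalent structures therefore have the same jumps, even at values of $d$ that never occur in the data. The proof replaces jumps by arbitrary failures of analyticity. It concludes that the two versions of \eqref{eq:ray} agree for all $u\in\R$, as if $d$ were a special covariate with full support.

The theorem also delivers the distribution of any number of other random slopes.

\begin{corollary}\label{co:w}
Consider the model with $\beps_y=\bth\cdot w_y+\bze_y$, where $\be$, $(\bth,\bze)$, and the covariates are mutually independent and $\beta$ does not depend on $w$. Suppose that $p_0$ is known on a neighborhood of a point $(d^*,z^*,w^*)$ with all $z_y^*>0$. If the true $(\be,\bth,\bze)$ has an exponential moment and Assumption~\ref{as:rough} holds at $w^*$ with $k=1$, then the joint distribution of $(\be,\bth)$ is identified. If $J=1$, so is that of $(\be,\bth,\bze)$.
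\end{corollary}

\subsection{Genericity}
Given structures $S$ and $S^\circ$ and a weight $\alpha\in(0,1)$, let $S^\alpha$ have the same $\beta$ as $S$ and the components
\[
(1-\alpha)\pi+\alpha\pi^\circ,\qquad (1-\alpha)\mu_i+\alpha\mu_i^\circ,\qquad (1-\alpha)G_i+\alpha G_i^\circ .
\]
I equip the set of structures with componentwise weak convergence or componentwise convergence in total variation. Both topologies are completely metrizable.

\begin{theorem}\label{th:gen}
Let Assumptions~\ref{as:data} and~\ref{as:types} hold.
\begin{enumerate}
\item There is a structure $S^\circ$, with positive and infinitely differentiable densities, that has the following property. Let $S$ be any structure if $k=1$, and any structure satisfying Assumption~\ref{as:dec}(ii) if $k>1$. Then, for Lebesgue almost every $\alpha$, the structure $S^\alpha$ satisfies Assumptions~\ref{as:rough} and~\ref{as:dec} and is identified.
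\item In either topology, the identified structures contain a dense $G_\delta$ set.
\end{enumerate}
\end{theorem}

Part (i) is a prevalence statement in the spirit of Hunt, Sauer, and Yorke (1992). It shows that identification is also typical among smooth positive densities, since this class is preserved by mixing. The next result shows that the exceptions are real.

\begin{proposition}\label{pr:non}
Suppose that $X$ is bounded and that all $z_y$ are bounded below on $X$ by a positive constant. Then every structure is a weak limit of structures at which $F_{\be}$ is not identified. These can be chosen to have positive infinitely differentiable densities, exponential moments, and rough $(\mu_1,\dots,\mu_k)$.
\end{proposition}

Thus, smoothness, full support, and thin tails together do not suffice away from zero, and the condition on $(\nu_1,\dots,\nu_k)$ cannot be dropped from Theorem~\ref{th:id}. For such $X$, the number of types cannot be overstated either. Agents with $\bet>0$ and large $\be$ never choose the outside option. With one spare type, one could split a type according to whether $\bet>0$ and alter the upper tail of $\be$ in that part without changing $p_0$ on $X$.

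\subsection{Analytic Taste Shock}
The same tools replace normality of $\be$ by a nonparametric restriction. In the next result, unlike in Theorem~\ref{th:id}, the restriction also applies to competitors.

\begin{proposition}\label{pr:an}
Let $k=1$. A structure that has a real analytic $F_{\be}$ and satisfies Assumption~\ref{as:dec}(i) is identified among all structures with a real analytic $F_{\be}$.
\end{proposition}

This covers normal, logistic, and Student taste shocks without knowledge of the family.

\subsection{Analytic Dependence}
In binary choice, latent types can be replaced by an infinite-dimensional form of dependence.

\begin{proposition}\label{pr:dep}
Let $J=1$ and let Assumption~\ref{as:data} hold. Replace Assumption~\ref{as:types} by
\[
P(da,db)=c(a,b)\,\mu(da)\,\nu(db),
\]
where $\mu$ and $\nu$ are unknown probability measures and $c$ is an unknown positive real analytic function on $\R^2$. If the true $\mu$ and $\nu$ are each rough and the true $P$ has an exponential moment, then $\beta$ and $P$ are identified in this class.
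\end{proposition}

For example, $c(a,b)\propto\exp(\gamma ab)$ is the form of dependence in the bivariate normal distribution. Any positive polynomial $c$ is also allowed.

\section{Estimation}\label{sec:est}
Although the identification argument uses singularities, an estimator does not have to locate them. Given an i.i.d.\ sample $(\mathbf{y}^{(j)},\mathbf{x}^{(j)})_{j=1}^N$, let $\hat S_N$ minimize
\[
\frac1N\sum_{j=1}^N\Big(1\{\mathbf{y}^{(j)}=0\}-p_0(\mathbf{x}^{(j)};S)\Big)^2
\]
over all structures, up to an error of $1/N$. No sieve or penalty is used.

\begin{proposition}\label{pr:est}
Let Assumptions~\ref{as:data}--\ref{as:dec} hold, and let the covariates have a density that is positive on $X$. Then, with probability one, $\hat\beta_N=\beta$ for all large $N$, and the distribution of $(\be,\bet)$ under $\hat S_N$ converges weakly to the true one. If $J=1$, this gives consistency for all of $P$.
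\end{proposition}

I do not obtain a rate of convergence.

\section{Conclusion}\label{sec:con}
Given independence within a known number of types, a latent random slope generically does everything that an observed special covariate would do. This holds on any open set of covariates with positive characteristics and requires no parametric restriction. Rates of convergence, and identification of analytic structures against unrestricted competitors, remain open.

\appendix
\section{Proofs}\label{app}
I begin with an extrapolation result for measures on the plane and then apply it to the choice model.

A \emph{box} is a product $I\times T$ of nonempty bounded open intervals with $T\subset(0,\infty)$. For a finite signed measure $h$ on $\R^2$, let $h_t$ be its image under $(a,b)\mapsto a+tb$. I call $h$ \emph{null on} $I\times T$ if the restriction of $h_t$ to $I$ is zero for every $t\in T$. Let
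\[
\psi^\sharp(a,b)=\int\psi(a+tb,t)\,dt .
\]
The map $t\mapsto\int\phi\,dh_t$ is continuous for bounded continuous $\phi$. Hence,
\begin{equation}\label{eq:null}
h\text{ is null on }I\times T\iff\int\psi^\sharp\,dh=0\ \text{ for all }\psi\in C_c^\infty(I\times T),
\end{equation}
and the same holds with $I=\R$. For $\psi$ supported in a box, $\psi^\sharp$ belongs to $C_0(\R^2)$, the continuous functions vanishing at infinity. Indeed, $\{t\in T:a+tb\in I\}$ has length at most $|I|/|b|$, and it is empty when $b$ is bounded and $|a|$ is large. I write $\hat m(\omega)=\int\exp(-\ii\omega\cdot a)\,m(da)$. ``Exponentially small'' means $O(\exp(-cn))$ for some $c>0$.

\subsection{Analytic Wave Front Sets}
The analytic wave front set $\WF(g)$ of a generalized function $g$ on an open subset of $\R^\ell$ is a closed set of pairs $(a,\sigma)$ with $\sigma\ne0$. It is conic in $\sigma$, and its part over $a$ depends only on $g$ near $a$. I call $g$ \emph{regular at} $(a,\sigma)$ if $(a,\sigma)\notin\WF(g)$. I use the following standard facts. For (F1) see Sj\"ostrand (1982, Section 6). The other references are to H\"ormander (1990).
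\begin{enumerate}[label=(F\arabic*)]
\item A finite signed measure $m$ is regular at $(a,\sigma)$ if and only if $W_nm$ is exponentially small, uniformly on a neighborhood of $(a,\sigma)$.
\item Regularity at $(a,\sigma)$ is preserved by sums and by multiplication by functions that are real analytic near $a$. Moreover, $g$ is real analytic near $a$ if and only if it is regular at $(a,\sigma)$ for all $\sigma\neq0$ (Section 8.4).
\item If $\Psi$ is a real analytic submersion, then every element of $\WF(g\circ\Psi)$ has the form $(a,\Psi'(a)^{\sf T}\sigma)$ with $(\Psi(a),\sigma)\in\WF(g)$ (Theorem 8.5.1). If $b$ is bounded on the support of $g(a,b)$ and $(a,\sigma)\in\WF(\int g(\cdot,b)\,db)$, then $((a,b),(\sigma,0))\in\WF(g)$ for some $b$ (Theorem 8.5.4).
\item If $g$ is tempered and $\hat g$ is supported in a closed cone $\Gamma$, then $g$ is regular at every $(a,\sigma)$ with $\sigma\notin\Gamma$ (Lemma 8.4.17).
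\item If a real analytic function $\varphi$ attains its minimum over the support of $g$ at $a$, and $\nabla\varphi(a)\ne0$, then $(a,\pm\nabla\varphi(a))\in\WF(g)$ (Theorem 8.5.6).
\end{enumerate}
Fact (F1) is usually stated for real $n\to\infty$, but integers suffice. Indeed, for $n\le\lambda<n+1$ and a standard normal vector $\boldsymbol{\xi}$,
\[
W_\lambda m(a,\sigma)=\mathbb{E}\,W_nm\Big(a,\big(\lambda\sigma+\sqrt{\lambda-n}\,\boldsymbol{\xi}\big)/n\Big).
\]
Here $W_nm$ is bounded by the total variation of $m$, and $\Pr(|\boldsymbol{\xi}|>\epsilon n)$ is exponentially small for each $\epsilon>0$.

\subsection{From Local to Global Data}
The first lemma describes which singularities are visible in local data.

\begin{lemma}\label{le:vis}
Let a finite signed measure $h$ be null on a box $I\times T$. If $t_0\in T$ and $a_0+t_0b_0\in I$, then $h$ is regular at $((a_0,b_0),(1,t_0))$.
\end{lemma}
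\begin{proof}
Choose a compact interval $T_0\subset T$ with $t_0$ in its interior, and $\epsilon>0$, such that $|a+tb-u|\ge\epsilon$ for all $t\in T_0$, all $u\notin I$, and all $(a,b)$ near $(a_0,b_0)$. The estimates below are uniform over such $(a,b)$ and over $\xi$ near $(1,t_0)$. Writing the Gaussian window as a Fourier integral gives
\[
W_nh((a,b),\xi)=\frac n{2\pi}\int_{\R^2}\exp\Big(\ii n\,\omega\cdot(a,b)-\tfrac n2|\omega-\xi|^2\Big)\hat h(n\omega)\,d\omega .
\]
Since $\hat h$ is bounded, the integral outside the cone $\{s(1,t):s>0,\ t\in T_0\}$ is exponentially small. On this cone, $d\omega=s\,ds\,dt$ and $\hat h(ns(1,t))=\int\exp(-\ii nsu)\,h_t(du)$. Extending the range of $s$ to $\R$ adds another exponentially small term. Since $h_t$ vanishes on $I$, what remains is
\[
\frac n{2\pi}\int_{T_0}\int_{\R\setminus I}\left[\int_\R s\exp\Big(\ii nsD-\tfrac n2|s(1,t)-\xi|^2\Big)ds\right]h_t(du)\,dt,\qquad D=a+tb-u.
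\]
Completing the square in $s$ bounds the modulus of the bracket by $C(1+|D|)\exp(-nD^2/(2+2t^2))$. This is exponentially small uniformly over $|D|\ge\epsilon$. The claim follows from (F1).
\end{proof}

The second lemma gives unique continuation in $u$. It needs no condition on tails.

\begin{lemma}\label{le:cont}
Let a finite signed measure $h$ be null on a box $I\times T$ and regular at $((a,b),(1,t))$ for all $(a,b)\in\R^2$ and $t\in T$. Then $h_t=0$ for all $t\in T$.
\end{lemma}
\begin{proof}
Define the tempered measure $q(du,dt)=h_t(du)\,dt$ on $\R^2$, so that $\int\psi\,dq=\int\psi^\sharp\,dh$.

\emph{Step 1.} I show that $q$ is regular at $((u,t),(1,-b_0))$ for all $u,b_0\in\R$ and $t\in T$. Take $M>|b_0|$. Write $h=h'+h''$, where $h'$ is the restriction of $h$ to $\{|b|\le M\}$, and write $q=q'+q''$ accordingly.

For a Schwartz function $\phi$, Fourier inversion gives
\[
(\hat\phi)^\sharp(a,b)=2\pi\int\exp(-\ii\sigma a)\,\phi(\sigma,-b\sigma)\,d\sigma.
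\]
Hence, the Fourier transform of $q''$ is supported in $\{(\sigma,\tau):|\tau|\ge M|\sigma|\}$. This cone does not contain $(1,-b_0)$, so $q''$ is regular at the point in question by (F4).

Next, $q'=\int (h'\circ\Psi)\,db$, where $\Psi(u,t,b)=(u-tb,b)$ and
\[
\Psi'(u,t,b)^{\sf T}(\sigma,\tau)=(\sigma,\,-b\sigma,\,\tau-t\sigma).
\]
This vector equals $(1,-b_0,0)$ only if $b=b_0$ and $(\sigma,\tau)=(1,t)$. Near $(u-tb_0,b_0)$ the measure $h'$ equals $h$, so it is regular at $((u-tb_0,b_0),(1,t))$. By (F3), $q'$ is regular at the point in question as well.

\emph{Step 2.} Work on $\R\times T$. Fix $u_0\in I$, and let $q^+$ be the restriction of $q$ to $\{u>u_0\}$. Since $q$ vanishes on $I\times T$, near every point $q^+$ equals either $q$ or $0$. So Step 1 applies to $q^+$.

Suppose that $(u_1,t_1)$ is in the support of $q^+$. Let $\varphi(u,t)=u+L(t-t_1)^2$, with $L$ so large that $\{u\ge u_0,\ \varphi\le u_1\}$ is a compact subset of $\R\times T$. Then $\varphi$ attains its minimum over the support of $q^+$. The first component of $\nabla\varphi$ is $1$, so (F5) contradicts Step 1. Thus, $q^+=0$. The same argument with $-u+L(t-t_1)^2$ applies on $\{u<u_0\}$. Hence, $q=0$ on $\R\times T$, and the conclusion follows from \eqref{eq:null}.
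\end{proof}

The third lemma passes from the visible singularities to those needed in Lemma~\ref{le:cont}. For $A=(a,\sigma)$ and $B=(b,\tau)$ in $\HH$, I identify $(A,B)$ with $((a,b),(\sigma,\tau))$. Given a box $I\times T$, define the open set
\[
V=\{(A,B)\in\HH^2:\ \tau/\sigma\in T,\ a+b\tau/\sigma\in I\}.
\]
By Lemma~\ref{le:vis}, a measure that is null on the box is regular on $V$.

\begin{lemma}\label{le:comp}
Let $Q=\sum_{i=1}^k\mu_i\otimes\nu_i$, where $(\mu_i)$ and $(\nu_i)$ are rough tuples. Let $\tilde Q=\sum_{i=1}^k\tilde\mu_i\otimes\tilde\nu_i$, where the factors are arbitrary locally finite signed measures. If $Q-\tilde Q$ is regular on $V$, then it is regular on $\HH^2$.
\end{lemma}
\begin{proof}
Let $\mathcal G\supseteq V$ be the open set of points of $\HH^2$ at which $Q-\tilde Q$ is regular.

\emph{Step 1.} I show that if $(A,B')$, $(A',B')$, and $(A',B)$ are in $\mathcal G$, then so is $(A,B)$. Regularity is local, so I may restrict all $\tilde\mu_i$ and $\tilde\nu_i$ to a large interval and assume that they are finite. Let
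\[
K_n(A,B)=W_nQ(A,B)=\sum_{i=1}^kW_n\mu_i(A)\,W_n\nu_i(B),
\]
and define $\tilde K_n$ from $\tilde Q$ in the same way. Both kernels are bounded uniformly in $n$ and have rank at most $k$. By (F1), there are $c>0$ and neighborhoods $O_A,O_{A'},O_B,O_{B'}$ of the four points such that $K_n-\tilde K_n=O(\exp(-cn))$ uniformly on
\[
(O_A\times O_{B'})\cup(O_{A'}\times O_{B'})\cup(O_{A'}\times O_B).
\]
By roughness, for every large $n$ there are $A_1,\dots,A_k\in O_{A'}$ and $B_1,\dots,B_k\in O_{B'}$ such that
\[
D_n=\det[K_n(A_j,B_l)]_{j,l=1}^k=\det[W_n\mu_i(A_j)]\,\det[W_n\nu_i(B_l)]
\]
satisfies $|D_n|\ge\exp(-cn/2)$.

Take any $A_0\in O_A$ and $B_0\in O_B$. The matrices $[K_n(A_j,B_l)]_{j,l=0}^k$ and $[\tilde K_n(A_j,B_l)]_{j,l=0}^k$ are both singular. Their entries differ by $O(\exp(-cn))$, except possibly in position $(0,0)$. In the second matrix, replace every other entry by the corresponding entry of the first. The determinant of the resulting matrix is $O(\exp(-cn))$. This matrix differs from the first only in position $(0,0)$, so its determinant also equals $(\tilde K_n-K_n)(A_0,B_0)\,D_n$. Hence, $\tilde K_n-K_n=O(\exp(-cn/2))$ uniformly on $O_A\times O_B$, and $(A,B)\in\mathcal G$ by (F1).

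\emph{Step 2.} The sections $\mathcal G_A=\{B:(A,B)\in\mathcal G\}$ are open. Both projections of $V$ equal $\HH$, so the sections are nonempty and cover $\HH$. By Step 1, any two sections that intersect are equal. Since $\HH$ is connected, every section equals $\HH$.
\end{proof}

Applying Lemmas~\ref{le:vis},~\ref{le:comp}, and~\ref{le:cont} in turn gives the extrapolation result.

\begin{proposition}\label{pr:core}
Let $Q$ and $\tilde Q$ be as in Lemma~\ref{le:comp}, with finite factors. If $Q-\tilde Q$ is null on a box $I\times T$, then $Q_t=\tilde Q_t$ on all of $\R$ for every $t\in T$.
\end{proposition}

\subsection{Proof of Theorem~\ref{th:id}}
Let $Q=\sum_i\mu_i\otimes\pi_i\nu_i$ be the distribution of $(\be,\bet)$. Consider three properties of a structure.
\begin{enumerate}[label=(U\arabic*)]
\item If $\tilde Q=\sum_{i=1}^k\tilde\mu_i\otimes\tilde\nu_i$ has finite nonnegative factors and $Q-\tilde Q$ is null on some box, then $\tilde Q=Q$.
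\item If $\delta_1,\dots,\delta_k$ are finite signed measures and $\sum_i\mu_i\otimes\delta_i$ is null on some box, then all $\delta_i$ are zero.
\item The measures $\pi_1\nu_1,\dots,\pi_k\nu_k$ are linearly independent.
\end{enumerate}

\noindent\emph{Step 1. Assumptions~\ref{as:rough} and~\ref{as:dec} imply (U1)--(U3).} The tuple $(\pi_i\nu_i)$ is rough, and rough tuples are linearly independent. This gives (U3).

In the setting of (U1), Proposition~\ref{pr:core} gives $Q_t=\tilde Q_t$ for $t\in T$. That is, the Fourier transforms of $Q$ and $\tilde Q$ agree on the open cone $\{(s,s'):s'/s\in T\}$. Under Assumption~\ref{as:dec}(ii), $\tilde Q$ has an exponential moment because its images $\tilde Q_t$ for two values of $t$ do. Both Fourier transforms are then real analytic on $\R^2$, so $\tilde Q=Q$.

Under Assumption~\ref{as:dec}(i), drop the subscript $i$. For each $s'>0$ with $\hat\nu(s')\ne0$,
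\[
\hat\mu(s)=\gamma(s')\,\hat{\tilde\mu}(s)\ \text{ on the interval }\{s:s'/s\in T\},\qquad \gamma(s')=\hat{\tilde\nu}(s')/\hat\nu(s').
\]
Such $s'$ are dense in $(0,\infty)$, so these open intervals cover $(0,\infty)$. If two of them overlap, their constants agree because $\hat\mu$ is not identically zero on the overlap. By connectedness, $\gamma$ is a single constant. Letting $s\to0$ shows that it is real and nonzero. Hence, $\mu=\gamma\tilde\mu$ and $\tilde\nu=\gamma\nu$, so $\tilde Q=Q$.

For (U2), apply Proposition~\ref{pr:core} to $Q$ and $\sum_i\mu_i\otimes(\pi_i\nu_i+\delta_i)$. It gives $\sum_i\hat\mu_i(s)\hat\delta_i(s')=0$ whenever $s'/s\in T$. The functions $\hat\mu_i$ are linearly independent on every open interval. This is assumed in case (i), and it follows from analyticity and linear independence of the $\mu_i$ in case (ii). Thus, $\hat\delta_i(s')=0$ for all $s'\neq0$, and $\delta_i=0$.

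\medskip
The remaining steps use only (U1)--(U3). Let $\tilde S$ be any structure that generates the same $p_0$ on $X$, and let $\tilde Q$ be the distribution of $(\be,\bet)$ under it.

\medskip
\noindent\emph{Step 2. Identification of $\beta$ and $F_{\be}$.} Choose a box on which $(-\beta u,z^*/t)\in X$. If $\tilde\beta=-\beta$, then \eqref{eq:ray} gives $Q_t((-\infty,u])=\tilde Q_t((-\infty,-u])$ on this box. The left side is nondecreasing in $u$ and the right side is nonincreasing, so $Q$ is null on the box. This contradicts (U1) applied to the zero measure. Hence, $\tilde\beta=\beta$ and $Q-\tilde Q$ is null on the box. By (U1), $\tilde Q=Q$. In particular, $F_{\be}$ is identified.

\medskip
\noindent\emph{Step 3. Identification of $F_{\be,\beps}$ on $\R\times R$.} By (U3), there are bounded functions $\phi_i$ with $\pi_l\int\phi_i\,d\nu_l=1\{i=l\}$. Integrating $\phi_i(b)$ against $Q=\tilde Q$ shows that each $\mu_i$ is in the span of $\tilde\mu_1,\dots,\tilde\mu_k$. By (U2), the $\mu_i$ are linearly independent, so the two spans coincide. Therefore,
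\[
\tilde P-P=\sum_{i=1}^k\mu_i\otimes\Delta_i
\]
for some finite signed measures $\Delta_i$ on $\R^J$. It remains to show that $H_i(r)=\Delta_i(\{\varepsilon:\varepsilon\le r\})$ vanishes on $R$.

Fix $z\in Z\setminus\{0\}$. For each $\varepsilon$, the set $\{b\in\R:\varepsilon\le bz\}$ is an interval, so $b\mapsto H_i(bz)$ has bounded variation. Thus, there are a constant $c_i$ and a finite signed measure $\delta_i$ such that $H_i(bz)=c_i+\delta_i((-\infty,b])$ for all but countably many $b$. Choose a box on which $(-\beta u,z/t)\in X$. Equality of the choice probabilities there reads
\[
\sum_i\int H_i\Big(\frac{u-a}{t}\,z\Big)\mu_i(da)=0 .
\]
For each $t$ and almost every $u$, the left side equals $\sum_ic_i+h_t((-\infty,u])$, where $h=\sum_i\mu_i\otimes\delta_i$. So $h$ is null on the box, and all $\delta_i$ are zero by (U2). Moreover, $c_i=0$ because $H_i(bz)\to0$ when a coordinate of $bz$ tends to $-\infty$.

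Hence, $H_i$ vanishes on a dense subset of the open set $R\setminus\{0\}$. Since $H_i$ is continuous from above, it vanishes on all of that set. Finally, $H_i(0)=\lim_{b\downarrow0}H_i(bz^*)=0$.\qed

\subsection{Proofs of Theorem~\ref{th:gen} and Proposition~\ref{pr:non}}
It suffices to check roughness on the countably many open rectangles in $\HH$ with rational corners.

\begin{lemma}\label{le:rough}
Let $O=O'\times O''\subseteq\HH$ be a nonempty open rectangle.
\begin{enumerate}
\item If probability measures $m_1,\dots,m_k$ have disjoint supports whose left endpoints $a_i$ lie in $O'$, then $(m_i)$ is rough on $O$.
\item If $(m_i)$ is rough on $O$ and $(m'_i)$ are any finite measures, then $(m'_i+\rho m_i)$ is rough on $O$ for almost every $\rho>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $f_n(\sigma)=W_nm_i(a_i,\sigma)$ is entire and bounded by $1$ on the closed lower half-plane. For every $\epsilon>0$,
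\[
f_n(-\ii)\ge\exp\big(-n(\epsilon+\epsilon^2/2)\big)\,m_i([a_i,a_i+\epsilon]),
\]
and the last factor is positive. So $\log f_n(-\ii)=o(n)$. By subharmonicity of $\log|f_n|$,
\[
\log f_n(-\ii)\le\int_\R\frac{\log|f_n(\sigma)|}{\pi(1+\sigma^2)}\,d\sigma\le\left(\int_{O''}\frac{d\sigma}{\pi(1+\sigma^2)}\right)\log\sup_{O''}|f_n| .
\]
Hence, there are $\sigma_{i,n}\in O''$ with $\log|W_nm_i(a_i,\sigma_{i,n})|=o(n)$. For $j\ne i$, the entry $W_nm_i(a_j,\sigma_{j,n})$ is exponentially small because $a_j$ is outside the support of $m_i$. The product of the diagonal entries therefore dominates the determinant.

(ii) Choose $A_{j,n}\in O$ such that $L_n=\det[W_nm_i(A_{j,n})]$ satisfies $\log|L_n|=o(n)$. For large $n$, $\det[W_n(m'_i+\rho m_i)(A_{j,n})]$ is a polynomial in $\rho$ of degree $k$ with leading coefficient $L_n$. Its modulus is at least $|L_n|n^{-2k}$ unless $\rho$ is within $n^{-2}$ of a root. The exceptional real $\rho$ have measure at most $2kn^{-2}$. The Borel--Cantelli lemma completes the proof.
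\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
(i) Enumerate the rational rectangles as $O_l$, $l\ge1$. By Lemma~\ref{le:rough}(i), for each $l$ there is a tuple $(m_{l,i})_{i=1}^k$ of probability measures with smooth compactly supported densities that is rough on $O_l$. Let $\rho_l$ be independent and uniform on $(0,c_l)$, and set
\[
\mu_i^\circ=\frac{\mathrm{N}(0,1)+\sum_l\rho_lm_{l,i}}{1+\sum_l\rho_l}.
\]
If $c_l$ decreases fast enough, each $\mu_i^\circ$ has a smooth positive density and an exponential moment. Conditioning on all weights except $\rho_l$ and applying Lemma~\ref{le:rough}(ii) shows that $(\mu_i^\circ)$ is almost surely rough on $O_l$. Fix a realization that is rough on every $O_l$.

Let $F_i$ be the c.d.f.\ of $\mu_i^\circ$. Under $G_i^\circ$, let the variables $\beps_y/z_y^*$ be i.i.d.\ with c.d.f.\ $F_i^{1/J}$. Then $G_i^\circ$ has a smooth positive density and $\nu_i^\circ=\mu_i^\circ$. Set $\pi_i^\circ=1/k$.

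Lemma~\ref{le:rough}(ii) with $\rho=\alpha/(1-\alpha)$ shows that $S^\alpha$ satisfies Assumption~\ref{as:rough} for almost every $\alpha$. If $S$ satisfies Assumption~\ref{as:dec}(ii), so does $S^\alpha$. Now let $k=1$ and let $S$ be arbitrary. The characteristic function of $\mu_1^\circ=\nu_1^\circ$ is analytic, so it does not vanish identically on any open interval. Hence, each of the two characteristic functions under $S^\alpha$ can vanish identically on a given rational interval for at most one $\alpha$. So Assumption~\ref{as:dec}(i) fails for at most countably many $\alpha$.

(ii) Let $\mathcal U$ be the set of structures satisfying (U1)--(U3). By Steps 2 and 3 above, all of them are identified. Structures with compactly supported components are dense in total variation, and $S^\alpha\to S$ in total variation as $\alpha\to0$. By part (i) and Step 1 above, $\mathcal U$ is dense in both topologies. It remains to show that its complement is a countable union of weakly closed sets, since such sets are also closed in total variation.

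Fix a rational box, an integer $M$, and $\phi$ from a countable dense subset of $C_0(\R^2)$. Let $E$ be the set of structures for which there is $\tilde Q$ as in (U1), with factors of mass at most $M$, such that $Q-\tilde Q$ is null on this box and $|\int\phi\,d(Q-\tilde Q)|\ge1/M$. Property (U1) fails exactly on the union of these countably many sets.

Take a weakly convergent sequence in $E$. The corresponding measures $Q$ converge weakly. Along a subsequence, the factors of the corresponding $\tilde Q$ converge in the weak$^*$ topology of $C_0(\R)^*$. They are bounded, so their products converge in the weak$^*$ topology of $C_0(\R^2)^*$. By \eqref{eq:null} and $\psi^\sharp\in C_0(\R^2)$, the limit structure is in $E$. So $E$ is closed.

The same argument applies to (U2), using $\delta_i$ of total variation at most $M$ with $\max_i|\int\phi\,d\delta_i|\ge1/M$ for $\phi$ in a countable dense subset of $C_0(\R)$. Finally, linear dependence is preserved under weak limits, so (U3) fails on a closed set.
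\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:non}]
It suffices to approximate a structure that has all $\pi_i>0$ and smooth compactly supported densities. Let all $G_i$ be supported in $[-M,M]^J$. Mix each $\mu_i$ with $\mu_i^\circ$, using a small weight for which the resulting tuple is rough.

By the assumptions on $X$, there are $a_0$ and $C$ such that $-z_y(\beta d+a)\in[-C,-M]$ for all $y$, all $(d,z)\in X$, and all $a\in[a_0,a_0+1]$. Let $m$ have a smooth positive density that has Gaussian tails and is constant on $[-C,-M]$. Replace $G_i$ by $(1-\alpha)G_i+\alpha m^{\otimes J}$ with small $\alpha>0$. For $(d,z)\in X$, the c.d.f.\ of this measure at $-z(\beta d+a)$ is a polynomial in $a\in[a_0,a_0+1]$ of degree at most $J$.

Let $\chi\ne0$ be smooth and supported in $(a_0,a_0+1)$. Its derivative $\chi^{(J+1)}$ is orthogonal to all such polynomials. Adding a small multiple of $\chi^{(J+1)}$ to the density of $\be$ for the first type gives another structure. It has a different $F_{\be}$ and the same $p_0$ on $X$.
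\end{proof}

\subsection{Proofs of Corollary~\ref{co:w} and Propositions~\ref{pr:an} and~\ref{pr:dep}}
\begin{proof}[Proof of Corollary~\ref{co:w}]
At $w^*$, Theorem~\ref{th:id} identifies $\beta$ and the distribution of $\be$, and (U2) holds. Let $\bet$ be defined at $w^*$. At $w_y=w_y^*+z_y^*\omega$, the variable $\max_y\beps_y/z_y^*$ equals $\bet+\bth\cdot\omega$. For small $\omega$, apply \eqref{eq:ray} and (U2) to the difference between the true and a competing distribution of this variable. The two distributions coincide. Hence, the characteristic functions of $(\bet,\bth)$ under the two structures agree on an open cone. The competing $(\bet,\bth)$ has an exponential moment because a spanning set of its linear combinations does. By analyticity, the two distributions of $(\bet,\bth)$ are equal. Independence of $\be$ gives the joint distribution. If $J=1$, then $\bze=z^*\bet-\bth\cdot w^*$.
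\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:an}]
Let $m$ be a finite measure with an analytic density, and let $m'$ be any finite signed measure. In $W_n(m\otimes m')=W_nm\cdot W_nm'$, the first factor is locally exponentially small on $\HH$ by (F1) and (F2), and the second is bounded. So $m\otimes m'$ is regular on $\HH^2$. Lemma~\ref{le:cont} can therefore replace Proposition~\ref{pr:core} in Step 1 of the proof of Theorem~\ref{th:id}. This gives (U2), and it gives (U1) for those $\tilde Q$ whose first factor has an analytic density (possibly zero). Property (U3) is trivial. Steps 2 and 3 use nothing else.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:dep}]
Here $p_0(-\beta u,1/t)=P_t((-\infty,u])$. Let $(\tilde\beta,\tilde P)$, with $\tilde P=\tilde c\,(\tilde\mu\otimes\tilde\nu)$, generate the same data. Rough measures have full support, so $P$ is not null on any box. The monotonicity argument in Step 2 of the proof of Theorem~\ref{th:id} gives $\tilde\beta=\beta$, and $P-\tilde P$ is null on some box $I\times T$. Let $\kappa=c/\tilde c$. By Lemma~\ref{le:vis} and (F2), $\kappa\,(\mu\otimes\nu)-\tilde\mu\otimes\tilde\nu$ is regular on $V$.

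Choose nonempty bounded open sets $O_1,O_2$ with $O_1\times O_2\subseteq V$. Let $K_n$ be the transform $W_n$ of the restriction of $\kappa\,(\mu\otimes\nu)$ to a large square. By (F1), locally on $O_1\times O_2$, the kernel $K_n$ is exponentially close to a bounded kernel of rank at most one. Hence,
\[
K_n(A,B)K_n(A',B')-K_n(A,B')K_n(A',B)
\]
is locally exponentially small on $(O_1\times O_2)^2$. This expression is the transform $W_n$ of the restriction of $\Lambda\,(\mu\otimes\nu\otimes\mu\otimes\nu)$ to a large cube, where
\[
\Lambda(a,b,a',b')=\kappa(a,b)\kappa(a',b')-\kappa(a,b')\kappa(a',b).
\]
If $\Lambda$ were nonzero at the base point of an element of $(O_1\times O_2)^2$, then $\mu\otimes\nu\otimes\mu\otimes\nu$ would be regular at that element by (F2). This contradicts roughness and (F1). So $\Lambda$ vanishes on an open set and, being analytic, everywhere.

Thus, $\kappa(a,b)=\kappa_1(a)\kappa_2(b)$ with positive analytic $\kappa_1$ and $\kappa_2$, and
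\[
P-\tilde P=c\,\big[\mu\otimes\nu-(\tilde\mu/\kappa_1)\otimes(\tilde\nu/\kappa_2)\big].
\]
By (F2) and Lemma~\ref{le:comp} with $k=1$, $P-\tilde P$ is regular on $\HH^2$. Lemma~\ref{le:cont} gives $P_t=\tilde P_t$ for $t\in T$. The exponential moment then gives $\tilde P=P$, as in Step 1 of the proof of Theorem~\ref{th:id}.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:est}}
\emph{Step 1.} The sets $\{(d,z):z(\pm d+a)+\varepsilon\le0\}$, indexed by the sign and by $(a,\varepsilon)$, form a Vapnik--Chervonenkis class. The functions $1\{y=0\}p_0(\cdot;S)$ and $p_0(\cdot;S)^2$ are mixtures of indicators of intersections of such a set with $\{y=0\}$ or with another such set. Hence, the criterion converges to its expectation uniformly in $S$, with probability one. On this event, $p_0(\cdot;\hat S_N)\to p_0$ in mean square. Since the density of the covariates is positive on $X$, convergence also holds in $L^1$ with respect to Lebesgue measure on compact subsets of $X$.

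\emph{Step 2.} Choose a box on which $(-\beta u,z^*/t)\in X$, where $\beta$ is the true sign. For a smooth $\psi$ with compact support in this box and for $z$ near $z^*$, let
\[
L(z;S)=-\iint\partial_u\psi(u,t)\,p_0(-\beta u,z/t;S)\,du\,dt .
\]
By Step 1, $L(\cdot;\hat S_N)$ converges in $L^1$ near $z^*$ to its true counterpart.

For every $\varepsilon$, the number $\max_y\varepsilon_y/z_y$ equals $\rho\max_y\varepsilon_y/z^*_y$ for some $\rho$ between $\min_yz_y^*/z_y$ and $\max_yz_y^*/z_y$. Condition on the latent variables and substitute $t\mapsto t/\rho$. This shows that $|L(z;S)-L(z^*;S)|$ is at most the supremum, over such $\rho$, of the $L^1$ distance between $\rho^{-1}\partial_u\psi(u,t/\rho)$ and $\partial_u\psi(u,t)$. The bound does not depend on $S$ and tends to zero as $z\to z^*$. Therefore, $L(z^*;\hat S_N)$ converges to its true value, which equals $\int\psi^\sharp\,dQ$ by \eqref{eq:ray}.

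\emph{Step 3.} By (U1), $Q$ is not null on the box, so $\int\psi^\sharp\,dQ>0$ for some $\psi\ge0$. For this $\psi$, every structure with the wrong sign has $L(z^*;S)\le0$. Thus, $\hat\beta_N=\beta$ for large $N$.

Let $Q^N$ be the distribution of $(\be,\bet)$ under $\hat S_N$. It follows that $\int\psi^\sharp\,dQ^N\to\int\psi^\sharp\,dQ$ for all $\psi$. Every subsequence has a further subsequence along which the factors of $Q^N$ converge weak$^*$. By \eqref{eq:null} and (U1), the limit of $Q^N$ along it is $Q$. Since $Q$ is a probability measure, $Q^N\to Q$ weakly.\qed
\end{document}
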